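\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newenvironment{proof}[1][Proof]{\noindent\textbf{#1.} }{\hfill$\Box$\medskip}
\newcommand{\R}{\mathbb R}
\newcommand{\e}{\varepsilon}
\newcommand{\vv}{\varphi}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}

\begin{document}
\title{Superefficiency and dominating bias\\ in linear statistical inverse problems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
An unknown element $f$ of a Banach ball is observed through an injective linear operator that maps the ball onto a closed set. The observation is either in Gaussian white noise or an i.i.d.\ sample whose density lies between $1/2$ and $3/2$ times a reference density. We estimate a linear image $Sf$ in the norm of an arbitrary separable Banach space. Butucea and Tsybakov conjectured that dominating bias produces superefficiency: a risk that, at every fixed $f$, is of smaller order than the minimax risk. For balls of separable spaces we prove that a superefficient estimator exists if and only if the bias dominates in every one-dimensional projection and the minimax constant vanishes with the radius of the ball. For real-valued $S$ the second condition is redundant and the estimator can be chosen linear. On an ellipsoid, every linear asymptotically minimax estimator with negligible variance has a linear asymptotically minimax correction that is superefficient. Separability is the exact limit of the conjecture: on every non-separable ball it fails for some functional. It also fails, with exact constants, in pointwise Gaussian density deconvolution under a uniform exponential bound on the characteristic function.
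\end{abstract}

\noindent{\bf Short title:} Superefficiency and dominating bias

\section{Introduction}

Let $Y_1,\dots,Y_n$ be i.i.d.\ observations whose law $P_f$ depends on an unknown element $f$ of the unit ball $K$ of a real Banach space $E$. The dependence goes through a bounded linear operator $A$ from $E$ to a separable Hilbert space $H$, in one of two ways. In the {\it Gaussian model},
$$
Y_i=Af+\xi_i,\qquad i=1,\dots,n,
$$
where the $\xi_i$ are standard white noises on $H$. By sufficiency, this is the usual inverse problem with noise level $n^{-1/2}$. In the {\it density model}, $H$ consists of the mean zero functions in $\mathbb L_2(\mu)$ for a probability measure $\mu$, the variable $Y_i$ has $\mu$-density $1+Af$, and $|Af|\le1/2$ for all $f\in K$. Deconvolution on the circle, with densities between $1/2$ and $3/2$, is an example. For $u\in H$ we write $\bar u=n^{-1}\sum_i u(Y_i)$, where $u(Y_i)$ means $\la u,Y_i\ra$ in the Gaussian model.

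The problem is to estimate $Sf$, where $S\neq0$ is a bounded linear operator from $E$ to a separable Banach space $G$. This covers estimation of a function or its derivatives at a point, in $\mathbb L_p$ and in the uniform norm. Unless another model is specified, we work in either of the two models above, under the following assumption.

\medskip
{\bf Assumption (K).} {\it The operator $A$ is injective and $A(K)$ is closed in $H$.}
\medskip

Closedness is automatic if $E$ is reflexive. It also holds if $K$ is compact in a weaker topology for which $A$ is continuous, as is usual for H\"older and Besov balls.

For an estimator $T_n$, possibly randomized, and a set $F$ of parameters put
$$
R_n(T_n,f)=\big(E_f\|T_n-Sf\|^2\big)^{1/2},\qquad
\vv_n(F)=\inf_{T_n}\sup_{f\in F}R_n(T_n,f),\qquad \vv_n=\vv_n(K).
$$
An estimator is {\it rate optimal} if its maximal risk on $K$ is $O(\vv_n)$, and {\it asymptotically minimax} if that risk is $\vv_n(1+o(1))$. It is {\it superefficient at $f$} if $R_n(T_n,f)=o(\vv_n)$, and {\it superefficient} if this holds at every $f\in K$. It is {\it linear} if it has the form $n^{-1}\sum_i g_n(Y_i)$ with a deterministic function $g_n$, and its mean is a bounded linear function of $f$. A property holds for {\it generic} $f$ in a complete metric space if it fails only on a meagre set, that is, on a countable union of nowhere dense sets. On $K$ we use the norm of $E$.

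Butucea and Tsybakov (2004) studied density deconvolution on the classes
\begin{equation}\label{BT}
\mathcal A_{\alpha,r}(L)=\Big\{\text{densities } f:\ \int|\Phi^f(u)|^2e^{2\alpha|u|^r}du\le2\pi L\Big\},
\end{equation}
where $\Phi^f$ is the characteristic function of $f$ and that of the noise decays like $e^{-\beta|u|^s}$. For $r<s$ they found a linear asymptotically minimax estimator whose variance is negligible compared with its squared bias. They noticed that it is superefficient although it is not adaptive, and conjectured that this happens generally when the bias dominates. Behind the conjecture lies a basic question about minimax theory: in which problems is the minimax rate incurred at some fixed function, whatever estimator is used?

We answer this question for all balls of separable spaces. The answer involves two conditions.

\medskip
{\bf Condition (B)} (dominating bias). {\it There exist $C<\infty$ and $\eta_n\to0$ such that, for every $x$ in the unit ball of $G^*$, the functional $x(Sf)$ has an estimator $\bar u$ with absolute bias at most $C\vv_n$ and standard deviation at most $\eta_n\vv_n$ on $K$.}

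\medskip
{\bf Condition (R)} (dependence on the radius). {\it The function}
$$
\delta(\rho)=\limsup_{n\to\infty}\vv_n(\rho K)/\vv_n
$$
{\it tends to $0$ as $\rho\to0$.}
\medskip

Both conditions hold when a rate optimal linear estimator has negligible variance, which is the situation of the conjecture. Our main result, Theorem~\ref{main}, says that for separable $E$ a superefficient estimator exists if and only if (B) and (R) hold. In that case it can be chosen rate optimal. Otherwise every estimator is superefficient only on a meagre set, which is a nonparametric counterpart of the theorem of Le Cam (1953) on null sets of superefficiency. Theorem~\ref{lin} gives the non-adaptive estimators predicted by the conjecture, on ellipsoids and for real-valued $S$. Theorem~\ref{nonsep} shows that on every non-separable ball the conjecture fails for some functional, and Theorem~\ref{dec} gives an explicit counterexample close to (\ref{BT}).

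Brown, Low and Zhao (1997) showed that every point of a nonparametric class can be a point of superefficiency. They examined four settings and found that the attainable degree of superefficiency differs among them. Zhang (2005) obtained superefficient estimators on Besov bodies under quadratic loss. The cost of superefficiency at one prescribed point is studied by Brown and Low (1996) and Cai and Low (2005a,b). In particular, on H\"older classes it is incompatible with rate optimality for the pointwise loss, but compatible with it for the integrated loss. Lower bounds at a fixed function were obtained for particular classes by Birg\'e (1986) and Gy\"orfi, Kohler, Krzy\.zak and Walk (2002), and for classification by Bousquet et al.\ (2021). We know of no earlier necessary and sufficient condition for superefficiency that covers general classes, operators and losses.

Several of our tools are known. The duality between linear estimators and the modulus of continuity is that of Donoho and Liu (1991) and Donoho (1994). Selecting among estimators by means of linear functionals goes back to Yatracos (1985); see Goldenshluger (2009) and Juditsky and Nemirovski (2021) for general norms. Our pilot estimator uses a comparison rule of the type of Lepski (1990). Its existence is related to the consistency theory of Le Cam and Schwartz (1960) and to the regularizability theory of Vinokurov, Petunin and Plichko (1979). The category argument is the classical one behind the uniform boundedness principle. The main point of our construction is that the pilot estimator is consistent in the norm of $E$ itself. Its convergence can be arbitrarily slow, but under (B) this is enough to make the cost of selection negligible at every fixed $f$.

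The criterion is proved for linear $S$ and symmetric classes in the two models above. We do not claim it for nonlinear functionals or for classes with unbounded likelihood ratios. Theorem~\ref{lin}(a), however, holds in any i.i.d.\ model that meets its hypotheses, including (\ref{BT}) with $r<s$.

\section{Bias, variance and the modulus of continuity}

We use three elementary properties of the two models. Note that $P_f$ is defined whenever $\|f\|\le2$. We also write $P_f$ for the law of the whole sample.

First, for $f\in K$ and $u\in H$,
\begin{equation}\label{var}
E_f\bar u=\la u,Af\ra,\qquad {\rm Var}_f\,\bar u\le2\|u\|^2/n,\qquad {\rm Var}_0\,\bar u=\|u\|^2/n.
\end{equation}

Second, let $f,g\in K$ and $\|A(f-g)\|\le t/\sqrt n$. Then $E_f(dP_g/dP_f)^2\le e^{2t^2}$. By the Cauchy--Schwarz inequality,
\begin{equation}\label{cont}
P_g(\Omega)\le e^{t^2}P_f(\Omega)^{1/2}\quad\text{for every event }\Omega,
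\end{equation}
and the total variation distance satisfies ${\rm TV}(P_f,P_g)\le\frac12(e^{2t^2}-1)^{1/2}$. In any model the triangle inequality gives
\begin{equation}\label{two}
\max\{R_n(T_n,f),R_n(T_n,g)\}\ge\tfrac12\|Sf-Sg\|\,\big(1-{\rm TV}(P_f,P_g)\big).
\end{equation}
For $t\le1/2$ the right side is at least $\|Sf-Sg\|/4$.

Third, given a known $g$ with $\|g\|\le2$, an observation with law $P_f$ can be turned into one with law $P_{(f+g)/2}$. In the density model, replace it with probability $1/2$ by a draw from $P_g$. In the Gaussian model, take $(Y_i+Ag+\sqrt3\,\xi_i')/2$ with a new white noise $\xi'_i$. We call this operation {\it mixing with $g$}.

Assumption (K) enters through Lemma~\ref{pilot} of the Appendix, the completeness of $A(K)$, and the identity
\begin{equation}\label{norming}
\|h\|=\sup_{u\in V}\la u,Ah\ra,\qquad V=\Big\{u\in H:\ \sup_{f\in K}|\la u,Af\ra|\le1\Big\}.
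\end{equation}
To obtain it, note that for $0<c<\|h\|$ the point $Ah/c$ lies outside the closed convex symmetric set $A(K)$, and separate the two.

Define
$$
\omega(\e)=\sup\{\|Sh\|:\ h\in K,\ \|Ah\|\le\e\},
$$
$$
\kappa(t)=\limsup_{n\to\infty}\frac{\omega(t/\sqrt n)}{\vv_n},\qquad \kappa=\sup_{t\ge1}\kappa(t).
$$
The function $\omega$ is positive and nondecreasing, and $\omega(t\e)\le t\omega(\e)$ for $t\ge1$. Applying (\ref{two}) to $\pm h$ with $\|Ah\|\le1/(4\sqrt n)$ gives
\begin{equation}\label{low}
\vv_n\ge\omega(n^{-1/2})/8\ge\omega(1)\,n^{-1/2}/8.
\end{equation}
Thus every $\kappa(t)$ is finite. If $\kappa$ is finite too, a diagonal argument yields $t_n\ge1$ such that
\begin{equation}\label{tn}
t_n\to\infty,\qquad\limsup_{n\to\infty}\omega(t_n/\sqrt n)/\vv_n\le\kappa.
\end{equation}

\begin{proposition}\label{dual}
For every $\e>0$ and every $x\in G^*$ with $\|x\|\le1$ there exists $u\in H$ such that
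\begin{equation}\label{u}
\|u\|\le\omega(\e)/\e,\qquad|x(Sh)-\la u,Ah\ra|\le\omega(\e)\|h\|\quad\text{for all }h\in E.
\end{equation}
Condition {\rm (B)} holds if and only if $\kappa<\infty$.
\end{proposition}

\begin{proof}
By homogeneity, $|x(Sh)|\le\omega(\e)\max\{\|h\|,\|Ah\|/\e\}$. Equip $E\times H$ with the maximum norm. The functional $(h,Ah/\e)\mapsto x(Sh)$ extends, by the Hahn--Banach theorem, to a functional $(h,y)\mapsto b(h)+\la v,y\ra$ with $\|b\|+\|v\|\le\omega(\e)$. Then $u=v/\e$ satisfies (\ref{u}).

If $\kappa<\infty$, take $\e=t_n/\sqrt n$. The estimator $\bar u$ has absolute bias at most $\omega(\e)=O(\vv_n)$ and standard deviation at most $\sqrt2\,\omega(\e)/t_n$, so (B) holds. Conversely, (B) and (\ref{var}) give $\|u\|\le\sqrt n\,\eta_n\vv_n$. Hence $|x(Sh)|\le(C+t\eta_n)\vv_n$ for $h\in K$ with $\|Ah\|\le t/\sqrt n$, and $\kappa\le C$.
\end{proof}

With $\e=n^{-1/2}$ the estimator $\bar u$ has root mean squared error at most $3\omega(n^{-1/2})$. In particular,
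\begin{equation}\label{up}
\vv_n\le3\,\omega(n^{-1/2})\qquad\text{if }G=\R.
\end{equation}

The next proposition is a variant of the constrained risk inequality of Brown and Low (1996). It applies, in particular, to an estimator that is superefficient at $f$.

\begin{proposition}\label{one}
Let $\rho>0$ and $\|f\|+\rho\le1$. If $\sup_{\|x\|\le1}{\rm Var}_f\,x(T_n)=o(\vv_n^2)$, then
$$
\limsup_{n\to\infty}\ \sup_{g\in f+\rho K}R_n(T_n,g)/\vv_n\ge\rho\kappa.
$$
\end{proposition}

\begin{proof}
Fix $t\ge1$ and $\eta>0$. Choose $h_n\in K$ and $x_n$ in the unit ball of $G^*$ such that $\|Ah_n\|\le t/\sqrt n$ and $x_n(Sh_n)\ge(1-1/n)\omega(t/\sqrt n)$. Put $m_n=E_fx_n(T_n)$. One of the two points $f\pm\rho h_n$, say $g_n$, satisfies $|x_n(Sg_n)-m_n|\ge\rho x_n(Sh_n)$. The probability of the event $|x_n(T_n)-m_n|>\eta\vv_n$ tends to $0$ under $P_f$ by Chebyshev's inequality, and hence under $P_{g_n}$ by (\ref{cont}). Therefore $\limsup R_n(T_n,g_n)/\vv_n\ge\rho\kappa(t)-\eta$.
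\end{proof}

Suppose that a linear estimator is rate optimal and has {\it negligible variance}, meaning that $\sup_{f\in K}E_f\|T_n-E_fT_n\|^2=o(\vv_n^2)$. Then (B) holds by Propositions \ref{dual} and \ref{one}. The bias is linear in $f$, so $\delta(\rho)=O(\rho)$ and (R) holds as well. For the same reason, (B) implies (R) when $G=\R$.

\section{Superefficient estimators and upper bounds for the risks}

\begin{theorem}\label{upper}
Let $E$ be separable and let {\rm (R)} hold.
\begin{itemize}
\item[(a)] For every $\eta>0$ there is an estimator with $\limsup_n R_n(T_n,f)/\vv_n\le\eta$ for all $f\in K$.
\item[(b)] If {\rm (B)} also holds, there is a rate optimal superefficient estimator.
\end{itemize}
\end{theorem}

\begin{proof}
We use three disjoint subsamples of size $m=\lfloor n/3\rfloor$. By Lemma~\ref{size}, $\vv_m\le(3+o(1))\vv_n$, so it is enough to compare the risks with $\vv_m$.

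{\it The pilot.} From the first subsample compute the estimator $\tilde f\in K$ of Lemma~\ref{pilot}. It takes countably many values, and for all fixed $f\in K$ and $\eta>0$,
\begin{equation}\label{pil}
P_f(\|\tilde f-f\|>\eta)=O(m^{-3/2}).
\end{equation}

{\it The candidates.} From the second subsample compute an estimator $T^0$ whose maximal risk on $K$ is at most $2\vv_m$. For $j\ge1$ take an estimator with maximal risk at most $2\vv_m(K/j)$ on $K/j$. We may assume that its norm never exceeds $2\|S\|$, since replacing larger values by $0$ does not increase the loss. Let $U^j$ be its value on the second subsample mixed with $-\tilde f$, and put
$$
T^j=S\tilde f+2U^j.
$$
Given $\tilde f$, the mixed sample has parameter $(f-\tilde f)/2$. Hence the conditional risk of $T^j$ is at most $4\vv_m(K/j)$ when $\|\tilde f-f\|\le1/j$. In all cases $\|T^j-Sf\|\le6\|S\|$. By (\ref{pil}) and (\ref{low}), for every fixed $j\ge1$ and $f\in K$,
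\begin{equation}\label{cand}
\limsup_{n\to\infty}R_n(T^j,f)/\vv_m\le4\delta(1/j).
\end{equation}
Taking $j$ large proves (a).

{\it The selection.} Assume (B), take $t_m$ from (\ref{tn}), and put
$$
\e=t_m/\sqrt m,\qquad w=\omega(\e)=O(\vv_m),\qquad N=\lfloor\sqrt{t_m}\rfloor.
$$
Since $G$ is separable, the unit ball of $G^*$ contains a norming sequence. For $0\le i<j\le N$ let $x_{ij}$ be its first term such that $|x_{ij}(T^i-T^j)|\ge\|T^i-T^j\|/2$. Let $u_{ij}$ correspond to $x_{ij}$ and $\e$ in Proposition~\ref{dual}. Computing $\bar u_{ij}$ from the third subsample, estimate $x_{ij}(Sf)$ by
$$
z_{ij}=x_{ij}(S\tilde f)+\bar u_{ij}-\la u_{ij},A\tilde f\ra.
$$
Conditionally on the first two subsamples and the randomization, $z_{ij}$ has absolute bias at most $w\|\tilde f-f\|$ and variance at most $2w^2/t_m^2$. There are at most $N^2$ pairs. Hence $\Delta=\max_{i<j}|z_{ij}-x_{ij}(Sf)|$ satisfies
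\begin{equation}\label{Delta}
(E_f\Delta^2)^{1/2}\le w\,\big(E_f\|\tilde f-f\|^2\big)^{1/2}+w\sqrt{2/t_m}.
\end{equation}
Since $\|\tilde f-f\|\le2$, this is $O(\vv_m)$ uniformly on $K$. By (\ref{pil}) it is $o(\vv_m)$ at every fixed $f$.

Let $\hat k$ be the first minimizer over $0\le k\le N$ of $D(k)=\max_{i<j}|z_{ij}-x_{ij}(T^k)|$, and put $T_n=T^{\hat k}$. For every $k\le N$,
$$
\tfrac12\|T^{\hat k}-T^k\|\le D(\hat k)+D(k)\le2D(k)\le2\|T^k-Sf\|+2\Delta,
$$
so that
$$
\|T_n-Sf\|\le5\|T^k-Sf\|+4\Delta.
$$
The choice $k=0$ shows that $T_n$ is rate optimal. Since $N\to\infty$, every fixed $k\ge1$ is eventually allowed. Then (\ref{cand}) and (\ref{Delta}) give $\limsup R_n(T_n,f)/\vv_m\le20\,\delta(1/k)$. It remains to let $k\to\infty$.
\end{proof}

This estimator is data-driven. The conjecture concerns non-adaptive estimators, and the next theorem provides them.

\begin{theorem}\label{lin}
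{\rm (a)} Consider any i.i.d.\ model indexed by a subset $F$ of the unit ball of a separable Hilbert space $E$. Suppose that for a dense set of $e\in E$ the functional $\la e,f\ra$ has an unbiased estimator based on $Y_1$, with variance bounded on $F$. Let $T_n$ be a linear estimator of $Sf$ with bias $B_nf$, where $B_n:E\to G$ is linear and
$$
\|B_n\|\le\psi_n,\qquad\sup_{f\in F}E_f\|T_n-E_fT_n\|^2=o(\psi_n^2).
$$
Then there is a linear estimator with maximal risk at most $\psi_n(1+o(1))$ on $F$ and with risk $o(\psi_n)$ at every $f\in F$.

{\rm (b)} In the Gaussian or density model, let $E$ be separable, let $G=\R$ and let {\rm (B)} hold. Then there is a linear rate optimal superefficient estimator.
\end{theorem}

\begin{proof}
(a) The vectors $e$ with the stated property form a dense subspace, which contains an orthonormal basis $(e_j)$. Let $\hat c_j$ be a sample mean that is unbiased for $\la e_j,f\ra$ and has variance at most $v_j/n$ on $F$. Let $k_n$ increase to $\dim E$ so slowly that $\sum_{j\le k_n}v_j=o(n)$, and put
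$$
T_n'=T_n-B_n\Big(\sum_{j\le k_n}\hat c_je_j\Big).
$$
The correction has variance at most $\psi_n^2\sum_{j\le k_n}v_j/n=o(\psi_n^2)$. The bias of $T_n'$ has norm at most $\psi_n(\sum_{j>k_n}\la e_j,f\ra^2)^{1/2}$. This is at most $\psi_n$, and it is $o(\psi_n)$ for fixed $f$.

(b) Let $E_1\subset E_2\subset\cdots$ be finite-dimensional subspaces with dense union. By (\ref{norming}) and the bipolar theorem, the restrictions to $E_j$ of the functionals $\la u,A\cdot\ra$, $u\in V$, are dense in the unit ball of $E_j^*$. Finitely many of them form a $1/2$-net of that ball, and their convex hull contains the ball of radius $1/2$. Hence every $b\in E^*$ agrees on $E_j$ with some $\la u,A\cdot\ra$ for which $u\in2\|b\|V$ and $\|u\|\le C_j\|b\|$, where $C_j$ does not depend on $b$.

Apply this to the bias $b_n$ of the estimator given by (B), with $j=j_n\to\infty$ and $C_{j_n}=o(\sqrt n)$, and subtract the resulting $\bar u$. The standard deviation remains $o(\vv_n)$. The new bias has norm at most $3C\vv_n$ and vanishes on $E_{j_n}$. At $f$ it is therefore bounded by $3C\vv_n\,{\rm dist}(f,E_{j_n})=o(\vv_n)$.
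\end{proof}

Part (a) with $F=K$ proves the conjecture on ellipsoids: a linear asymptotically minimax estimator with negligible variance has a linear correction that is both asymptotically minimax and superefficient. In our two models the density hypothesis holds because $A^*H$ is dense in $E$. Part (a) also applies to (\ref{BT}) when $r<s$ and the characteristic function of the noise has no zeros, because the bias bounds of Butucea and Tsybakov (2004) hold on the whole ellipsoid. A correction is needed in general. For example, on $\{\sum a_j^2f_j^2\le1\}$ with $a_j\to\infty$, the Pinsker weights $(1-\lambda a_j)_+$ give an $\ell_2$-bias equivalent to $\lambda(\sum a_j^2f_j^2)^{1/2}$ as $\lambda\to0$. At every $f\ne0$ this has the order of the maximal bias.

We give two more results on exact constants.

\begin{theorem}\label{sharp}
Let $E$ be separable.
\begin{itemize}
\item[(a)] If $G$ is a Hilbert space, {\rm (R)} holds and $\omega(n^{-1/2})=o(\vv_n)$, then there is an asymptotically minimax superefficient estimator.
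\item[(b)] Let $E$ be a Hilbert space and $G=\R$. Every superefficient estimator satisfies $\limsup_n\sup_{f\in K}R_n(T_n,f)/\vv_n\ge\kappa$. If $\kappa<\infty$, equality is attained by a linear superefficient estimator. An asymptotically minimax superefficient estimator exists if and only if $\vv_{2n}/\vv_n\to1$.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Here $\kappa=0$, so Theorem~\ref{upper}(b) applies. Choose integers $l=o(n)$ such that $\omega(l^{-1/2})\le(n/l)^{1/2}\omega(n^{-1/2})=o(\vv_n)$. From the first $n-l$ observations compute an asymptotically minimax estimator $T^0$ and a superefficient estimator $T^1$. By Lemma~\ref{size}, $\vv_{n-l}/\vv_n\to1$.

Let $e$ be the unit vector in the direction of $T^1-T^0$, or a fixed unit vector if $T^1=T^0$. Let $e'$ be the first term within $1/n$ of $e$ in a fixed dense sequence of unit vectors. From the last $l$ observations, Proposition~\ref{dual} gives an estimator $z$ of $\la e',Sf\ra$ with root mean squared error at most $3\omega(l^{-1/2})$. Put $T_n=T^0+(z-\la e,T^0\ra)e$. Comparing $T_n$ with the projection of $Sf$ on the line $T^0+\R e$, we get
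$$
\|T_n-Sf\|\le\min_{k=0,1}\|T^k-Sf\|+|z-\la e',Sf\ra|+\|S\|/n.
$$
The last two terms are $o(\vv_n)$ in root mean square, uniformly on $K$.

(b) The lower bound is Proposition~\ref{one} with $f=0$ and $\rho=1$. It is attained by applying Theorem~\ref{lin}(a) to the estimator of Proposition~\ref{dual} with $\e=t_n/\sqrt n$. In particular $\kappa\ge1$, and it remains to show that $\kappa=1$ if and only if $\vv_{2n}/\vv_n\to1$.

If $\kappa=1$, use $n$ observations and $\e=t_{2n}/\sqrt{2n}$ in Proposition~\ref{dual}. This gives $\vv_n\le\omega(\e)(1+2/t_{2n})\le\vv_{2n}(1+o(1))$. Conversely, let $\vv_{2n}/\vv_n\to1$. By monotonicity, $\vv_{\lfloor n/k\rfloor}/\vv_n\to1$ for every fixed $k$. Applying (\ref{two}) to $\pm h$, we find
$$
\vv_{\lfloor n/k\rfloor}\ge\omega(t/\sqrt n)\Big(1-\tfrac12\big(e^{8t^2/k}-1\big)^{1/2}\Big).
$$
Letting $n\to\infty$ and then $k\to\infty$ gives $\kappa(t)\le1$.
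\end{proof}

\section{Lower bounds, the criterion and the role of separability}

Conditions (B) and (R) are necessary whether or not $E$ is separable.

\begin{theorem}\label{lower}
Let $T_n$ be any estimator.
\begin{itemize}
\item[(a)] If {\rm (R)} fails, so that $\delta_0=\lim_{\rho\to0}\delta(\rho)>0$, then $\limsup_nR_n(T_n,f)/\vv_n\ge\delta_0/2$ for generic $f\in K$. In the Gaussian model $\delta_0/2$ can be replaced by $1$.
\item[(b)] If {\rm (B)} fails, the set of points at which $T_n$ is superefficient is meagre. If this set is dense in $K$, then $\limsup_nR_n(T_n,f)/\vv_n=\infty$ for generic $f\in K$.
\end{itemize}
\end{theorem}

The proof is in Section 5. We can now state the main result.

\begin{theorem}\label{main}
Consider the Gaussian or the density model under Assumption {\rm (K)}, and let $E$ be separable. The following are equivalent.
\begin{itemize}
\item[(i)] Some estimator is superefficient on a non-meagre subset of $K$.
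\item[(ii)] Some rate optimal estimator is superefficient at every point of $K$.
\item[(iii)] Condition {\rm (R)} holds, and some rate optimal estimator is superefficient at $f=0$.
\item[(iv)] Conditions {\rm (B)} and {\rm (R)} hold.
\end{itemize}
If $G=\R$, these are equivalent to {\rm (B)} alone, and the estimator in (ii) can be chosen linear.
\end{theorem}

\begin{proof}
Theorem~\ref{lower} shows that (i) implies (iv), and Theorem~\ref{upper} that (iv) implies (ii) and (iii). By Baire's theorem, (ii) implies (i). By Propositions \ref{dual} and \ref{one}, (iii) implies (iv). The last assertion follows from Theorem~\ref{lin}(b).
\end{proof}

Problems on separable balls therefore fall into three types.
\begin{itemize}
\item[I.] (B) and (R) hold. One estimator beats the minimax rate at every $f$.
\item[II.] (R) holds and (B) fails. The minimax risk can be beaten at every $f$ by any prescribed constant factor, but the rate can be beaten only on a meagre set.
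\item[III.] (R) fails. At a generic $f$, every estimator incurs a fixed fraction of the minimax risk along a subsequence.
\end{itemize}

In the Gaussian model the type can usually be read off the rate.

\begin{proposition}\label{rv}
Consider the Gaussian model with $E$ separable. Suppose that $\vv_n\asymp n^{-a}\ell(n)$, where $0\le a\le1/2$ and $\ell$ is slowly varying. The problem is of type I if $a=0$ and of type III if $a=1/2$. If $0<a<1/2$, it is of type I when $\omega(n^{-1/2})=o(\vv_n)$ and of type II otherwise.
\end{proposition}

\begin{proof}
Let $R^*(\e)$ be the minimax risk on $K$ at noise level $\e$. Translation and scaling give
\begin{equation}\label{scale}
\vv_n(f+\rho K)=\rho R^*(n^{-1/2}/\rho).
\end{equation}
Like $\omega$, the function $R^*$ is nondecreasing and $R^*(\e)/\e$ is nonincreasing. Upper limits along $\e=n^{-1/2}$ can thus be replaced by upper limits as $\e\to0$:
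\begin{equation}\label{dk}
\delta(\rho)=\limsup_{\e\to0}\frac{\rho R^*(\e/\rho)}{R^*(\e)},\qquad
\kappa(t)=\limsup_{\e\to0}\frac{\omega(t\e)}{R^*(t\e)}\,\frac{R^*(t\e)}{R^*(\e)}.
\end{equation}
So far we have used neither separability nor the form of $\vv_n$. Under the hypothesis on $\vv_n$ we obtain $\delta(\rho)\asymp\rho^{1-2a}$ and $\kappa(t)\asymp t^{2a}\kappa(1)$, with constants independent of $\rho$ and $t$. Hence (R) means $a<1/2$, while (B) means that $a=0$ or $\kappa(1)=0$.
\end{proof}

Thus, for exponents $0<a<1/2$, superefficiency is possible exactly when the two-point lower bound is of smaller order than the minimax risk. By (\ref{up}), this never happens for a real-valued functional. Take a periodic $\mathbb L_2$-Sobolev ball of order greater than $1/2$, observed directly. Estimation at a point is of type II and estimation in $\mathbb L_2$ is of type I. Estimation in the uniform norm is also of type I, because its rate exceeds $\omega(n^{-1/2})$ by a power of $\log n$ (Donoho, Johnstone, Kerkyacharian and Picard (1995)).

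The three types match the three cases distinguished by Butucea and Tsybakov (2004). Consider estimation of $f(0)$ in white noise on $\R$, over the ellipsoid in (\ref{BT}) without the density constraint, where $A$ multiplies the Fourier transform by $e^{-\beta|u|^s}$. Let $U$ solve $2\alpha U^r+2\beta U^s=\log n$. By (\ref{low}), (\ref{up}) and the Cauchy--Schwarz inequality with its case of equality,
$$
\vv_n^2\asymp\int\frac{du}{e^{2\alpha|u|^r}+ne^{-2\beta|u|^s}}\asymp U^{1-\min(r,s)}e^{-2\alpha U^r}.
$$
The derivative of $\alpha U^r$ with respect to $\log n$ tends to $a=0$, $a=\alpha/(2\alpha+2\beta)$ or $a=1/2$ according as $r<s$, $r=s$ or $r>s$. These cases are of types I, II and III respectively.

Next we show that separability cannot be replaced by any weaker assumption on the class.

\begin{theorem}\label{nonsep}
Let $E$ be non-separable, and let $A$ satisfy Assumption {\rm (K)} in either model. There exist $S\in E^*$ and $c>0$ such that $\vv_n\to0$ and some rate optimal linear estimator has negligible variance, but every estimator satisfies
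$$
\sup_{f\in K}\ \limsup_{n\to\infty}R_n(T_n,f)/\vv_n\ge c.
$$
\end{theorem}

So, for given $K$ and $A$, the implication ``a rate optimal linear estimator with negligible variance exists $\Rightarrow$ a superefficient estimator exists'' holds for all $S$ if and only if $E$ is separable.

The failure also occurs in the problem from which the conjecture arose. Let $Y_i=X_i+\e_i$, where $X_i$ has density $f$ and the independent noise $\e_i$ has characteristic function $e^{-\beta u^2}$. Replace the integral constraint in (\ref{BT}) by a uniform one:
$$
\mathcal B=\big\{\text{densities } f:\ |\Phi^f(u)|\le Le^{-\alpha|u|^r}\ \text{for all }u\in\R\big\}.
$$
For $L\ge1$ and $0<r<2$ this set contains a stable density. It is closed in $\mathbb L_1(\R)$, and we give it the $\mathbb L_1$ metric. We estimate the value $f(0)$ of the continuous version of $f$. Let $U_-$ and $U_+$ solve
\begin{equation}\label{U}
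2\alpha U_\pm^r+2\beta U_\pm^2=\log n\pm(\log\log n)^2.
\end{equation}
The estimator of Butucea and Tsybakov is
$$
\hat f_n(0)=\frac1{2\pi n}\sum_{i=1}^n\int_{|u|\le U_-}\cos(uY_i)\,e^{\beta u^2}du.
$$

\begin{theorem}\label{dec}
Let $\alpha,\beta>0$, $L\ge1$, $0<r<2$, and put $\psi_n=\frac L{\pi\alpha r}U_-^{1-r}e^{-\alpha U_-^r}$. Then $\vv_n(\mathcal B)=\psi_n(1+o(1))$, and $\hat f_n(0)$ is asymptotically minimax on $\mathcal B$ with variance $o(\psi_n^2)$ uniformly on $\mathcal B$. Nevertheless, every estimator $T_n$ of $f(0)$ satisfies
$$
\limsup_{n\to\infty}R_n(T_n,f)/\vv_n(\mathcal B)\ge1\qquad\text{for generic }f\in\mathcal B.
$$
\end{theorem}

\section{Proofs of Theorems \ref{lower}, \ref{nonsep} and \ref{dec}}

\subsection{General scheme of the proofs}

In each case we pass from the risk at a fixed point to the maximal risk on a neighbourhood, and bound the latter from below.

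\begin{lemma}\label{baire}
Let $X$ be a metric space of parameters on which $f\mapsto Sf$ is continuous and $f\mapsto P_f$ is continuous in total variation for each $n$. Let $T_n$ be an estimator and $\psi_n>0$. There is a meagre set $M\subset X$ with the following property. If $f\notin M$ and $c>\limsup_nR_n(T_n,f)/\psi_n$, then $f$ has a neighbourhood $O$ such that $\sup_{g\in O}R_n(T_n,g)\le c\psi_n$ for all large $n$.
\end{lemma}

\begin{proof}
The squared risk is the supremum over $k$ of the continuous functions $f\mapsto E_f\min\{\|T_n-Sf\|^2,k\}$. Hence the sets
$$
F_{q,N}=\{f:\ R_n(T_n,f)\le q\psi_n\text{ for all }n\ge N\},\qquad q\in\mathbb Q,\ N\in\mathbb N,
$$
are closed, and their boundaries are nowhere dense. Let $M$ be the union of these boundaries. A point $f$ as in the statement belongs to some $F_{q,N}$ with $q<c$. Since $f\notin M$, it is an interior point of that set.
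\end{proof}

\subsection{Necessity of the two conditions}

We prove Theorem~\ref{lower}. Apply Lemma~\ref{baire} with $X=K$ and $\psi_n=\vv_n$, and add to $M$ the unit sphere, which is nowhere dense in $K$. Let $f\notin M$ and $\limsup R_n(T_n,f)/\vv_n<c<\infty$. There is $\rho>0$ with $\|f\|+\rho\le1$ such that
\begin{equation}\label{local}
\sup_{g\in f+\rho K}R_n(T_n,g)\le c\vv_n\quad\text{for all large }n.
\end{equation}

(a) A sample with parameter $h\in\rho K$, mixed with $2f$, has parameter $f+h/2$. Evaluated on the mixed sample, $2(T_n-Sf)$ estimates $Sh$ with risk at most $2c\vv_n$. Thus $\delta_0\le\delta(\rho)\le2c$, which proves the first assertion. In the Gaussian model (\ref{scale}) gives $\delta(\rho)\le c$ directly. Moreover, (\ref{dk}) gives $\delta(\rho^k)\le\delta(\rho)^k$ for every $k$. Since $\delta_0>0$, this forces $\delta(\rho)\ge1$, and hence $c\ge1$.

(b) Here $\kappa=\infty$. By Proposition~\ref{one} and (\ref{local}), $T_n$ is not superefficient at any interior point of $f+\rho K$. In particular it is not superefficient at $f$, so all points of superefficiency belong to $M$. If these points are dense, no such ball exists, and the upper limit is infinite at every $f\notin M$. \hfill$\Box$

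\subsection{Non-separable classes}

We prove Theorem~\ref{nonsep}. The first step is standard in the study of non-separable dual spaces (cf.\ Stegall (1975)). There exist $\theta\in(0,1)$ and an uncountable set $D\subset K$ whose points are at mutual distances greater than $\theta$ in $E$. On the other hand, Assumption (K) makes $K$ complete and separable for the metric $d(f,g)=\|A(f-g)\|$. After removing countably many points, we may assume that $D$ has no $d$-isolated points. Let $X$ be the $d$-closure of $D$. Let $(f_k)$ be a $d$-dense sequence in $D$ in which every term occurs infinitely often.

Put $q=\theta/10$ and $\e_0=1$. For $k=1,2,\dots$ choose $g_k\in D\setminus\{f_k\}$ so that $\e_k=d(f_k,g_k)>0$ satisfies
$$
\e_k\le\frac{\e_{k-1}}{k+1},\qquad\e_k\sum_{j<k}\|u_j\|\le q^{k+1}.
$$
Then put $h_k=g_k-f_k$ and use (\ref{norming}) to choose $u_k\in V$ with $\la u_k,Ah_k\ra>\theta$. Define
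$$
Sf=\sum_{k\ge1}q^k\la u_k,Af\ra.
$$
The series converges uniformly on $K$, so $S\in E^*$ and $S$ is $d$-continuous on $K$. Splitting it at the $k$th term and using $\|h_k\|\le2$, we obtain
$$
\omega(\e_k)\le q^{k+1}+\frac{q^k}{1-q}\le2q^k,\qquad
Sh_k\ge\theta q^k-q^{k+1}-\frac{2q^{k+1}}{1-q}\ge\frac{\theta q^k}2.
$$
The first bound and (\ref{up}) show that $\vv_n\to0$. Since $h_k/2\in K$, the second gives $\omega(\e_k)\ge\theta q^k/4$.

If $k\ge2$, $\e_{k+1}\le\e\le\e_k$ and $1\le t\le k$, then
$$
\omega(t\e)\le\omega(\e_{k-1})\le2q^{k-1}\le8\theta^{-1}q^{-2}\,\omega(\e).
$$
Together with (\ref{low}), this gives $\kappa<\infty$. By Proposition~\ref{dual}, a rate optimal linear estimator with negligible variance exists.

Finally, let $n_k=\lfloor(2\e_k)^{-2}\rfloor$. For large $k$, (\ref{up}) gives $\vv_{n_k}\le3\omega(3\e_k)\le18q^k$. Since $\sqrt{n_k}\,\e_k\le1/2$, inequality (\ref{two}) yields
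$$
\vv_{n_k}(\{f_k,g_k\})\ge\theta q^k/8\ge\theta\vv_{n_k}/144.
$$
Every nonempty $d$-open subset of $X$ contains both $f_k$ and $g_k$ for infinitely many $k$. By Lemma~\ref{baire}, every estimator satisfies $\limsup R_n(T_n,f)/\vv_n\ge\theta/144$ outside a meagre subset of $(X,d)$. This space is complete, so such points $f$ exist. \hfill$\Box$

\subsection{Density deconvolution}

We prove Theorem~\ref{dec}. By (\ref{U}), $U_\pm^2\sim\log n/(2\beta)$ and $U_+^2-U_-^2=O((\log\log n)^2)$. Since $r<2$, it follows that
\begin{equation}\label{UU}
U_+/U_-\to1,\qquad U_+^r-U_-^r\to0.
\end{equation}
On $\mathcal B$ the absolute bias of $\hat f_n(0)$ is at most $\frac L\pi\int_{U_-}^\infty e^{-\alpha u^r}du=\psi_n(1+o(1))$. Its standard deviation is at most
$$
n^{-1/2}U_-e^{\beta U_-^2}=U_-e^{-\alpha U_-^r}e^{-(\log\log n)^2/2}=o(\psi_n).
$$
The functional $f(0)=(2\pi)^{-1}\int\Phi^f$ is continuous on $\mathcal B$ by dominated convergence, and $f\mapsto P_f$ is continuous in total variation. By Lemma~\ref{baire}, all the remaining assertions follow once we show that
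\begin{equation}\label{open}
\liminf_{n\to\infty}\vv_n(O)/\psi_n\ge1\quad\text{for every nonempty open }O\subset\mathcal B.
\end{equation}

Let $k$ be the average of the density $(1-\cos x)/(\pi x^2)$ and its translate by $\pi$. Its characteristic function has compact support, and $k(x)\ge\pi^{-1}(|x|+\pi)^{-2}$. Convolution with a density maps $\mathcal B$ into itself. Convolving an element of $O$ with $\eta^{-1}k(\cdot/\eta)$ for a small $\eta$, we obtain $f_0\in O$ such that $\Phi^{f_0}$ has compact support. Let $f^\e$ be the noise density. Since $1+(x-y)^2\le2(1+x^2)(1+y^2)$, there is $c_0>0$ such that
\begin{equation}\label{tails}
\min\{f_0(x),\,(f_0*f^\e)(x)\}\ge c_0/(1+x^2),\qquad x\in\R.
\end{equation}

We now adapt the perturbation of Butucea and Tsybakov (2004). Let $\zeta:\R\to[0,1]$ be smooth, with compact support in $(0,\infty)$. Define the real function $p_n$ by its Fourier transform
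$$
\Phi^{p_n}(u)=Le^{-\alpha|u|^r}\zeta(|u|^r-U_+^r).
$$
For large $n$ this transform is supported in $U_+\le|u|\le2U_+$. It and its first two derivatives are bounded by $U_+^be^{-\alpha U_+^r}$ for a constant $b$. Hence
$$
\sup_x\,(1+x^2)|p_n(x)|\le\frac1{2\pi}\int\big(|\Phi^{p_n}|+|(\Phi^{p_n})''|\big)\to0,\qquad\int p_n=0.
$$
By (\ref{tails}), $f_0\pm p_n$ are densities for large $n$, and they tend to $f_0$ in $\mathbb L_1$. The supports of $\Phi^{f_0}$ and $\Phi^{p_n}$ are eventually disjoint. So both densities belong to $\mathcal B$, and then to $O$.

Put $\Psi_n(u)=\Phi^{p_n}(u)e^{-\beta u^2}$. By (\ref{tails}), Plancherel's formula and (\ref{U}), for a constant $b'$ and large $n$,
$$
\int\frac{(p_n*f^\e)^2}{f_0*f^\e}\le\frac1{2\pi c_0}\int\big(|\Psi_n|^2+|\Psi_n'|^2\big)
\le U_+^{b'}e^{-2\alpha U_+^r-2\beta U_+^2}=o(1/n).
$$
The laws of the sample under $f_0\pm p_n$ are therefore within $o(1)$ of $P_{f_0}$ in total variation. By (\ref{two}), $\vv_n(O)\ge p_n(0)(1+o(1))$. The substitution $y=u^r-U_+^r$ and (\ref{UU}) give
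$$
p_n(0)=\frac L\pi\int_0^\infty e^{-\alpha u^r}\zeta(u^r-U_+^r)\,du
=\psi_n(1+o(1))\int_0^\infty\alpha e^{-\alpha y}\zeta(y)\,dy.
$$
The last integral can be made arbitrarily close to $1$, which proves (\ref{open}). \hfill$\Box$

\section{Appendix}

\begin{lemma}\label{pilot}
Let $E$ be separable. There is an estimator $\tilde f_n$ with countably many values in $K$ such that $P_f(\|\tilde f_n-f\|>\eta)=O(n^{-3/2})$ for every fixed $f\in K$ and $\eta>0$.
\end{lemma}

\begin{proof}
Choose $v_1,v_2,\dots$ with dense span in $H$, such that $\|v_j\|\le1$ in the Gaussian model and $|v_j|\le1$ in the density model. Define elements of $\ell_2$ by
$$
Qf=\big(2^{-j/2}\la v_j,Af\ra\big)_{j\ge1},\qquad Z_n=\big(2^{-j/2}\bar v_j\big)_{j\ge1}.
$$
The fourth central moments of the $\bar v_j$ are $O(n^{-2})$ uniformly in $j$ and $f$. By Jensen's inequality, $E_f\|Z_n-Qf\|^4=O(n^{-2})$. Hence the event $\Omega_n=\{\|Z_n-Qf\|\le n^{-1/8}\}$ has probability $1-O(n^{-3/2})$.

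By Assumption (K), $Q$ is injective and $A(K)$ is weakly compact. Therefore $Q(K)$ is weakly compact, and in particular closed. Let $(g_k)$ be dense in $K$ for the norm of $E$. For $l\ge1$ let $\hat g_l$ be the first $g_k$ such that
$$
{\rm dist}\big(Z_n,\,Q(g_k+K/l)\big)\le n^{-1/8},
$$
or $g_1$ if there is none. Let $\hat l$ be the largest $l\le n$ such that $\|\hat g_l-\hat g_j\|\le2/j$ for all $j\le l$, and put $\tilde f_n=\hat g_{\hat l}$.

Fix $f$, and let $k(l)$ be the first index $k$ with $\|f-g_k\|\le1/l$. The finitely many closed sets $Q(g_k+K/l)$ with $k<k(l)$ do not contain $Qf$, so they are at a positive distance from it. Fix $N\ge1$. For large $n$ we then have $\hat g_l=g_{k(l)}$ on $\Omega_n$ for all $l\le N$. Consequently $\|\hat g_N-\hat g_j\|\le1/N+1/j\le2/j$ for $j\le N$, and $\hat l\ge N$. It follows that on $\Omega_n$,
$$
\|\tilde f_n-f\|\le\|\hat g_{\hat l}-\hat g_N\|+\|\hat g_N-f\|\le3/N.
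$$
Take $N\ge3/\eta$.
\end{proof}

\begin{lemma}\label{size}
Uniformly in $n/4\le m\le n$, we have $\vv_m\le(n/m)\,\vv_n(1+o(1))$ as $n\to\infty$.
\end{lemma}

\begin{proof}
In the Gaussian model put $\lambda=(m/n)^{1/2}$. Multiplying the mean of $m$ observations by $\lambda$ gives an observation of $\lambda f\in K$ at noise level $n^{-1/2}$. Hence $\vv_m\le\vv_n/\lambda$.

In the density model put $\lambda=m/n-n^{-1/4}$. Form $n$ new variables, each of which is, independently, the next unused observation with probability $\lambda$ and a draw from $\mu$ otherwise. With an unlimited supply of observations, these variables would be i.i.d.\ with parameter $\lambda f$. By Hoeffding's inequality, more than $m$ observations are needed with probability at most $e^{-2\sqrt n}$. In that case output $0$. Otherwise apply an estimator to the new variables and divide it by $\lambda$. This gives $\vv_m\le\vv_n/\lambda+\|S\|e^{-\sqrt n}$, and the last term is $o(\vv_n)$ by (\ref{low}).
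\end{proof}

{\footnotesize
\begin{thebibliography}{99}
\bibitem{Bi} Birg\'e, L. (1986). On estimating a density using Hellinger distance and some other strange facts. {\it Probab. Theory Related Fields} {\bf 71}, 271--291.
\bibitem{Bo} Bousquet, O., Hanneke, S., Moran, S., van Handel, R. and Yehudayoff, A. (2021). A theory of universal learning. {\it Proc. 53rd ACM Symposium on Theory of Computing}.
\bibitem{BL} Brown, L.D. and Low, M.G. (1996). A constrained risk inequality with applications to nonparametric functional estimation. {\it Ann. Statist.} {\bf 24}, 2524--2535.
\bibitem{BLZ} Brown, L.D., Low, M.G. and Zhao, L.H. (1997). Superefficiency in nonparametric function estimation. {\it Ann. Statist.} {\bf 25}, 2607--2625.
\bibitem{BuT} Butucea, C. and Tsybakov, A.B. (2004). Sharp optimality for density deconvolution with dominating bias. arXiv:math/0409471.
\bibitem{CLa} Cai, T.T. and Low, M.G. (2005a). Nonparametric estimation over shrinking neighborhoods: superefficiency and adaptation. {\it Ann. Statist.} {\bf 33}, 184--213.
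\bibitem{CLb} Cai, T.T. and Low, M.G. (2005b). On adaptive estimation of linear functionals. {\it Ann. Statist.} {\bf 33}, 2311--2343.
\bibitem{D} Donoho, D.L. (1994). Statistical estimation and optimal recovery. {\it Ann. Statist.} {\bf 22}, 238--270.
\bibitem{DJKP} Donoho, D.L., Johnstone, I.M., Kerkyacharian, G. and Picard, D. (1995). Wavelet shrinkage: asymptopia? {\it J. Roy. Statist. Soc. Ser. B} {\bf 57}, 301--369.
\bibitem{DL} Donoho, D.L. and Liu, R.C. (1991). Geometrizing rates of convergence, III. {\it Ann. Statist.} {\bf 19}, 668--701.
\bibitem{G} Goldenshluger, A. (2009). A universal procedure for aggregating estimators. {\it Ann. Statist.} {\bf 37}, 542--568.
\bibitem{GKKW} Gy\"orfi, L., Kohler, M., Krzy\.zak, A. and Walk, H. (2002). {\it A Distribution-Free Theory of Nonparametric Regression}. Springer, New York.
\bibitem{JN} Juditsky, A. and Nemirovski, A. (2021). Aggregating estimates by convex optimization. arXiv:2107.07836.
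\bibitem{LC} Le Cam, L. (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. {\it Univ. California Publ. Statist.} {\bf 1}, 277--330.
\bibitem{LS} Le Cam, L. and Schwartz, L. (1960). A necessary and sufficient condition for the existence of consistent estimates. {\it Ann. Math. Statist.} {\bf 31}, 140--150.
\bibitem{Le} Lepski, O.V. (1990). On a problem of adaptive estimation in Gaussian white noise. {\it Theory Probab. Appl.} {\bf 35}, 454--466.
\bibitem{St} Stegall, C. (1975). The Radon--Nikodym property in conjugate Banach spaces. {\it Trans. Amer. Math. Soc.} {\bf 206}, 213--223.
\bibitem{VPP} Vinokurov, V.A., Petunin, Yu.I. and Plichko, A.N. (1979). Measurability and regularizability of mappings inverse to continuous linear operators. {\it Math. Notes} {\bf 26}.
\bibitem{Y} Yatracos, Y.G. (1985). Rates of convergence of minimum distance estimators and Kolmogorov's entropy. {\it Ann. Statist.} {\bf 13}, 768--774.
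\bibitem{Z} Zhang, C.-H. (2005). General empirical Bayes wavelet methods and exactly adaptive minimax estimation. {\it Ann. Statist.} {\bf 33}, 54--100.
\end{thebibliography}}

\end{document}
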